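\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Qm}{Q_{\min}}

\begin{document}
\title{Reverse Pinsker Inequalities for Finite-State Sources, Uniformly in the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinsker's inequality is reversed for sources with hidden memory, with a constant that does not depend on the block length. The sources $P$ and $Q$ are stationary, have at most $k$ states, and share a finite alphabet. Every state of $P$ has probability at least $\delta$. The source $Q$ is quasi-Bernoulli (e.g., hidden Markov with positive transition probabilities), and its least letter probability $\Qm$ is positive. No mixing, ergodicity or identifiability is required of $P$. Whenever the $L_1$ distance between the $n$-blocks is at most a fixed $\varepsilon_0<2\delta$, their relative entropy and each R\'enyi divergence of finite order are bounded by a constant times the squared distance. The threshold $2\delta$ is optimal for $k\ge2$. For a bounded ratio of the letter probabilities, the constant for the relative entropy scales like $\Qm^{-(2k-1)}$, and this exponent is optimal. If $P$ is also quasi-Bernoulli, the Bretagnolle--Huber inequality is reversed over the entire range of distances. The results follow from a new moment inequality for functions computed by weighted automata.
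\end{abstract}

\section{Introduction}
Let $P$ and $Q$ be probability measures on a finite set $\A$, and let
\[
D(P\|Q)=\sum_{a}P(a)\log\frac{P(a)}{Q(a)},\qquad |P-Q|=\sum_a|P(a)-Q(a)|
\]
be their relative entropy and total variation distance. Logarithms are natural. Pinsker's inequality reads
\begin{equation}
D(P\|Q)\ge\tfrac12\,|P-Q|^2. \label{eq:pinsker}
\end{equation}
A bound in the opposite direction, in terms of $\Qm\triangleq\min_{a\in\A}Q(a)$, is due to Csisz\'ar and Talata \cite{CT}. Sason \cite{Sason} tightened it to
\begin{equation}
D(P\|Q)\le\log\Bigl(1+\frac{|P-Q|^2}{2\Qm}\Bigr), \label{eq:sason}
\end{equation}
and gave counterparts for the R\'enyi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_aP(a)^\alpha Q(a)^{1-\alpha}$. Other reverse inequalities depend on the range of the likelihood ratio \cite{Sason,Verdu,SV}, and their optimal form was found by Binette \cite{Binette}.

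The measures to be compared in information theory are often the laws $P_n,Q_n$ of $n$ consecutive letters of two sources. All these bounds then deteriorate with $n$: the least probability of a block is at most $|\A|^{-n}$, and the likelihood ratio need not stay bounded at a fixed distance. For memoryless sources, a bound which is free of $n$ is recovered from the additivity of the relative entropy and the estimate $|P_n-Q_n|\ge c\min\{1,\sqrt n\,|P_1-Q_1|\}$ (see \cite{Kontorovich}). With hidden memory there is no additivity, and even the entropy rate is only given by an implicit formula \cite{Blackwell}. The closest earlier result is by Abraham, Gassiat and Naulet \cite[Propositions~1 and~2]{AGN}, who proved that
\begin{equation}
D(P_n\|Q_n)\le C\,n\,|P_3-Q_3|^2 \label{eq:agn}
\end{equation}
for hidden Markov sources with two states, emission probabilities bounded below, and sufficiently small second eigenvalues.

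This paper treats any number of states, and it allows the memory of $P$ to be arbitrarily long. Let $\A^*$ be the set of finite words, including the empty word $\emptyset$. A \emph{source} is a function $P\colon\A^*\to[0,1]$ with $P(\emptyset)=1$ and $\sum_aP(wa)=P(w)$. It is \emph{stationary} if also $\sum_aP(aw)=P(w)$. Its restriction to $\A^n$ is $P_n$, and $\Qm$ always refers to single letters. A \emph{$k$-state source} has the form
\begin{equation}
P(w)=\pi M_w\mathbf 1,\qquad M_{a_1\ldots a_n}\triangleq M_{a_1}\cdots M_{a_n}, \label{eq:fs}
\end{equation}
where $\pi$ is a probability vector, and the $M_a$ are non-negative $k\times k$ matrices whose sum is stochastic. A hidden Markov source with transition matrix $T$ and emission laws $e_j$ has $M_a(i,j)=T(i,j)\,e_j(a)$.

For $g\colon\A^*\to\mathbb R$, define the shifts $(S_ug)(v)\triangleq g(uv)$. The \emph{rank} of $g$ is the dimension of the span of its shifts. The functions of finite rank are those computed by weighted automata \cite{CP}, and a $k$-state source has rank at most $k$.

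Two further conditions are used, with constants $\delta,\gamma\in(0,1]$. The first is upper decoupling (cf.\ \cite{CJPS}):
\begin{equation}
P(uv)\le\delta^{-1}P(u)P(v),\quad\forall\,u,v\in\A^*. \label{eq:UD}
\end{equation}
It holds for \eqref{eq:fs} as soon as $\min_i\pi_i\ge\delta$, whatever the matrices are, because then $(M_v\mathbf 1)_i\le P(v)/\delta$. The second is the quasi-Bernoulli property \cite{BMP}:
\begin{equation}
\gamma\,Q(u)Q(v)\le Q(uv)\le\gamma^{-1}Q(u)Q(v),\quad\forall\,u,v\in\A^*. \label{eq:QB}
\end{equation}
It holds if $(M_v\mathbf 1)_i\ge\gamma\,(M_v\mathbf 1)_j$ for all $v,i,j$. This covers hidden Markov sources whose transition probabilities are at least $\gamma$, with arbitrary emissions. For a suitable $\gamma$, it also covers those with an irreducible aperiodic chain and positive emissions.

Let $P,Q$ be stationary sources of rank at most $k$ which satisfy \eqref{eq:UD} and \eqref{eq:QB}, respectively. Let $\Qm>0$ and $\varepsilon_0<2\delta$. We prove that, for every $n$,
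\begin{equation}
|P_n-Q_n|\le\varepsilon_0\quad\Longrightarrow\quad
D(P_n\|Q_n)\le\log\Bigl(1+\frac{C\,|P_n-Q_n|^2}{\Qm^{\,2k-1}}\Bigr). \label{eq:main}
\end{equation}
The constant $C$ depends only on $k,\delta,\gamma,\varepsilon_0$ and an upper bound $b$ on the single-letter ratio $\max_aP(a)/Q(a)$; the choice $b=1/\Qm$ is always possible. Thus \eqref{eq:pinsker} is tight on this class up to a constant factor, at all block lengths simultaneously. No comparison with blocks of a fixed length, such as \eqref{eq:agn}, holds under these assumptions (see Section~\ref{sec:example}). The proof instead bounds all moments of $P_n/Q_n-1$ directly in terms of its first absolute moment.

Section~\ref{sec:moment} proves a moment inequality for functions of finite rank. Section~\ref{sec:pinsker} deduces \eqref{eq:main}, and shows that its threshold and exponent are optimal. Section~\ref{sec:renyi} treats R\'enyi divergences and large distances. Section~\ref{sec:appl} gives consequences for rare events, testing and computation.

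\section{A Moment Inequality for Functions of Finite Rank}
\label{sec:moment}
Throughout this section, $Q$ is a source satisfying \eqref{eq:QB} with $\Qm>0$, and $Y^j$ denotes the first $j$ letters of a random sequence with law $Q$. For $g\colon\A^*\to\mathbb R$, let
\[
\|g\|_n\triangleq\max_{\W}\sum_{w\in\W}|g(w)|,
\]
where $\W$ ranges over the prefix-free sets of words of length at most $n$. For a difference of two sources, the triangle inequality gives
\begin{equation}
\|P-Q\|_n=|P_n-Q_n|. \label{eq:tv}
\end{equation}
If $\W$ is a prefix-free set of words of length at most $m$, then
\begin{equation}
\sum_{w\in\W}\|S_wg\|_n\;\le\;\|g\|_{m+n}\;\le\;\|g\|_m+\sum_{w\in\A^m}\|S_wg\|_n. \label{eq:split}
\end{equation}
The first inequality follows by concatenating prefix-free sets. The second follows by separating the words shorter than $m$ from the others.

\subsection{Main Result and Proof}
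\begin{theorem}\label{thm:moment}
Let $V$ be a shift-invariant normed space of functions on $\A^*$, of dimension at most $d$, and let $\beta(w)$ be the operator norm of $S_w$ on $V$. Let $p,B\in[1,\infty)$, let $m,R$ be positive integers, and put
\begin{equation}
G\triangleq\frac1\gamma\Bigl(\frac{dB}{\gamma}\Bigr)^{2p},\qquad\eta\triangleq\frac1{12\,G}. \label{eq:eta}
\end{equation}
Assume that
\begin{enumerate}
\item[(i)] $\beta(a)\le B\,Q(a)$ for every $a\in\A$;
\item[(ii)] $\sum_{w\in\A^m}\beta(w)\le B$;
\item[(iii)] $\prob\bigl[\beta(Y^j)>B\,Q(Y^j)\text{ for some }j\le m\bigr]\le\eta$.
\end{enumerate}
Then every $g\in V$ satisfies
\begin{equation}
\biggl(\E\max_{0\le j\le Rm}\Bigl|\frac{g(Y^j)}{Q(Y^j)}\Bigr|^p\biggr)^{1/p}
\le C\,\Qm^{-(d-1)(1-1/p)}\,\|g\|_{dm}, \label{eq:moment}
\end{equation}
where $C$ depends only on $p,d,B,\gamma,R$.
\end{theorem}

The assumptions concern the norm of $V$, whereas the RHS of \eqref{eq:moment} may be arbitrarily smaller than that norm because of cancellations. The following lemma, proved in the appendix, links two norms that are not comparable.

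\begin{lemma}\label{lem:product}
Consider two norms on a real vector space of dimension at most $d$, the second of which is denoted by $N$. Let $L_1,\ldots,L_r$ be linear maps, where $L_j$ has operator norm at most $B_j$ for the first norm and at most $K_j$ for $N$. Then, for every vector $v$,
\begin{equation}
N(L_r\cdots L_1v)\le d^{\,2r+2}\,N(v)\max_{\substack{J\subseteq\{1,\ldots,r\}\\|J|\le d-1}}\;\prod_{j\in J}K_j\prod_{j\notin J}B_j. \label{eq:product}
\end{equation}
\end{lemma}

\begin{remark}
What matters in \eqref{eq:product} is that at most $d-1$ of the $K_j$ appear, however long the product is. This phenomenon is known in the theory of the joint spectral radius. It underlies Bochi's inequality \cite{Bochi}, and the uniform product bound conjectured by Epperlein and Wirth \cite{EW}, a proof of which is presented in \cite{CS}. Lemma~\ref{lem:product} is a variant which keeps track of the individual factors. It is combined below with a stopping-time decomposition in the spirit of John and Nirenberg \cite{JN} and of Cass, Litterer and Lyons \cite{CLL}.
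\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:moment}]
We may assume that $V\ne\{0\}$. Note that $S_{uv}=S_vS_u$, so operator norms of shifts are submultiplicative.

\emph{Step 1: a second norm.} Define
\[
\lambda\triangleq\bigl(2^{d+1}d^{\,3d+1}B\bigr)^{-1},\qquad H\triangleq\frac d\lambda,\qquad
N(g)\triangleq\sum_{i\ge0}\lambda^i\,\|g\|_{im}.
\]
By (ii), $\sum_{|w|=lm}\beta(w)\le B^l$. The seminorm $\|\cdot\|_m$ is continuous on $V$, so iterating the second inequality in \eqref{eq:split} gives $\|g\|_{im}=O(iB^i)$. Since $\lambda B\le\frac14$, the series converges, and $N$ is a norm on $V$ with $|g(\emptyset)|\le N(g)$. Let $\nu(w)$ be the operator norm of $S_w$ for $N$.

Let $\W$ be any prefix-free set of words of length at most $m$. The first inequality in \eqref{eq:split} gives $\sum_{w\in\W}N(S_wg)\le N(g)/\lambda$. By Auerbach's lemma, $(V,N)$ has a basis of unit vectors $g_i$ whose coordinate functionals have norm~1. Then $\nu(w)\le\sum_iN(S_wg_i)$, and therefore
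\begin{equation}
\sum_{w\in\W}\nu(w)\le H. \label{eq:H}
\end{equation}
Cut a word of length $dm$ into $d$ words of length $m$, apply Lemma~\ref{lem:product}, and bound the maximum over $J$ by a sum. From (ii), \eqref{eq:H} and $B\le H$,
\[
\sum_{|w|=dm}\nu(w)\le d^{\,2d+2}\sum_{|J|\le d-1}H^{|J|}B^{d-|J|}\le2^dd^{\,2d+2}H^{d-1}B=\tfrac12\lambda^{-d}.
\]
Applying \eqref{eq:split} to the terms $i\ge d$ of $N(g)$ now yields
\[
N(g)\le\frac{\|g\|_{dm}}{1-\lambda}+\lambda^d\sum_{|w|=dm}N(S_wg)\le2\|g\|_{dm}+\tfrac12N(g),
\]
so
\begin{equation}
N(g)\le4\,\|g\|_{dm}. \label{eq:N}
\end{equation}

\emph{Step 2: parsing into phrases.} Let $K\triangleq H/\eta$ and $\kappa(w)\triangleq\nu(w)/Q(w)$. Call $w$ a \emph{phrase} if at least one of the conditions
\begin{equation}
\beta(w)>B\,Q(w),\qquad\kappa(w)>K,\qquad|w|=m \label{eq:stop}
\end{equation}
holds for $w$, and none holds for any proper prefix of $w$. From now on, $\W$ is the set of phrases. It is prefix-free, and its words have lengths between $1$ and $m$.

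Write a phrase as $w=ua$ with $a\in\A$. Then $\beta(u)\le BQ(u)$ and $\nu(u)\le KQ(u)$. Also, $\beta(a)\le BQ(a)$ by (i), $\nu(a)\le H$ by \eqref{eq:H}, and $Q(w)\ge\gamma Q(u)Q(a)$. Hence
\begin{equation}
\frac{\beta(w)}{Q(w)}\le\frac{B^2}\gamma,\qquad\kappa(w)\le\frac{KH}{\gamma\,\Qm},\qquad\forall\,w\in\W. \label{eq:over}
\end{equation}
Together with \eqref{eq:H}, this gives
\begin{equation}
\sum_{w\in\W}Q(w)\,\kappa(w)^p=\sum_{w\in\W}\nu(w)\,\kappa(w)^{p-1}\le H\Bigl(\frac{KH}{\gamma\,\Qm}\Bigr)^{p-1}\triangleq\Lambda. \label{eq:Lambda}
\end{equation}
Give a phrase the weight $\omega(w)=\eta$ if $|w|=m$, and $\omega(w)=1$ otherwise. The phrases satisfying the first condition in \eqref{eq:stop} have total probability at most $\eta$, by (iii). Those satisfying the second have total probability at most $H/K=\eta$, by \eqref{eq:H}. Consequently,
\begin{equation}
\sum_{w\in\W}\omega(w)\,Q(w)\le3\eta. \label{eq:weight}
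\end{equation}

\emph{Step 3: summation over the parsings.} Every word $x$ of length at most $Rm$ can be written as $x=w_1\cdots w_ru$, where $r\ge0$, the $w_j$ are phrases, and no prefix of $u$ is a phrase. In particular, $\kappa(u)\le K$. We have
\[
|g(x)|\le N(S_xg)\le\nu(u)\,N(S_{w_r}\cdots S_{w_1}g),\qquad Q(x)\ge\gamma^rQ(u)\prod_{j}Q(w_j).
\]
Lemma~\ref{lem:product}, applied to $L_j=S_{w_j}/Q(w_j)$, and \eqref{eq:over} imply that
\begin{equation}
\frac{|g(x)|}{Q(x)}\le Kd^2N(g)\Bigl(\frac{dB}\gamma\Bigr)^{2r}\max_{|J|\le d-1}\prod_{j\in J}\kappa(w_j). \label{eq:point}
\end{equation}
At most $R$ of the $w_j$ have length $m$, so the upper bound in \eqref{eq:QB} gives
\begin{equation}
Q(w_1\cdots w_r)\le\gamma^{-r}\eta^{-R}\prod_j\omega(w_j)\,Q(w_j). \label{eq:cyl}
\end{equation}
Let $\Phi$ be the maximum on the LHS of \eqref{eq:moment}, and let $C_g\triangleq\eta^{-R}\bigl(Kd^2N(g)\bigr)^p$. With $J$ ranging over the subsets of $\{1,\ldots,r\}$ of size at most $d-1$,
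\begin{align*}
\E\,\Phi^p
&\stackrel{\text{(a)}}{\le}C_g\sum_{r\ge0}G^r\sum_J\;\sum_{w_1,\ldots,w_r\in\W}\;\prod_{j=1}^r\omega(w_j)Q(w_j)\prod_{j\in J}\kappa(w_j)^p\\
&\stackrel{\text{(b)}}{\le}C_g\sum_{r\ge0}G^r\sum_J(3\eta)^{r-|J|}\Lambda^{|J|}\\
&\stackrel{\text{(c)}}{\le}C_g\Bigl(\frac\Lambda{3\eta}\Bigr)^{d-1}\sum_{r\ge0}(6\eta G)^r
\stackrel{\text{(d)}}{=}2\,C_g\Bigl(\frac\Lambda{3\eta}\Bigr)^{d-1}.
\end{align*}
In (a), $\Phi^p$ is bounded by summing the $p$-th power of the RHS of \eqref{eq:point} over all sequences of phrases whose concatenation is a prefix of $Y^{Rm}$, and \eqref{eq:cyl} is then applied. Step (b) uses \eqref{eq:Lambda}, \eqref{eq:weight} and $\omega\le1$. Step (c) holds since there are at most $2^r$ sets $J$, and $\Lambda\ge1\ge3\eta$. Step (d) is due to \eqref{eq:eta}. Substituting \eqref{eq:N} and the value of $\Lambda$ proves \eqref{eq:moment}.
\end{IEEEproof}

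\subsection{Example: A Khintchine-Type Inequality for Weighted Automata}
\begin{corollary}\label{cor:khin}
Let $Q$ be memoryless. Let $F$ have rank at most $d$, and assume that $\sup_wt^{-|w|}|F(w)|<\infty$ for every $t>1$. Then $F_n^*\triangleq\max_{j\le n}|F(Y^j)|$ satisfies, for all $n$ and $p\in[1,\infty)$,
\[
\bigl(\E\,(F_n^*)^p\bigr)^{1/p}\le C(p,d)\,\Qm^{-(d-1)(1-1/p)}\;\E\,F_n^*.
\]
\end{corollary}
\begin{IEEEproof}
For $n<d$, use $F_n^*\le\Qm^{-n}\,\E F_n^*$. For $n\ge d$, take $m=\lfloor n/d\rfloor$ and $R=2d$. Let $V$ be spanned by the shifts of the pointwise product $g=QF$, so that $\dim V\le d$. Give $h\in V$ the norm $\sup_w2^{-|w|/m}|h(w)|/Q(w)$. Then $\beta(w)\le2Q(w)$ for $|w|\le m$, and Theorem~\ref{thm:moment} applies with $B=2$ and $\gamma=1$. Finally, $\|g\|_{dm}\le\E F_n^*$.
\end{IEEEproof}
The corollary applies, e.g., to $F(a_1\ldots a_n)=x^{\mathsf T}U_{a_1}\cdots U_{a_n}y$ with orthogonal $d\times d$ matrices $U_a$. The constant depends neither on these matrices nor on $x$, $y$ and $n$.

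\section{A Reverse Pinsker Inequality for Finite-State Sources}
\label{sec:pinsker}
This section proves \eqref{eq:main} as the case $p=2$ of a reverse H\"older inequality for the likelihood ratio, and then examines its sharpness.

\subsection{Main Result and Proof}
\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be stationary sources of rank at most $k$ on a finite alphabet. Assume that $P$ satisfies \eqref{eq:UD}, that $Q$ satisfies \eqref{eq:QB} with $\Qm>0$, and that $P(a)\le b\,Q(a)$ for all $a\in\A$. Let $p\in[1,\infty)$ and $\varepsilon_0<2\delta$. Then, for every $n$ such that $|P_n-Q_n|\le\varepsilon_0$,
\begin{equation}
\biggl(\sum_{w\in\A^n}Q(w)\,\Bigl|\frac{P(w)}{Q(w)}-1\Bigr|^p\biggr)^{1/p}
\le C\,\Qm^{-(2k-1)(1-1/p)}\,|P_n-Q_n|, \label{eq:RH}
\end{equation}
where $C$ depends only on $p,k,\delta,\gamma,b,\varepsilon_0$. If $P$ also satisfies \eqref{eq:QB}, the same holds for every $\varepsilon_0<2$.
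\end{theorem}

Condition (iii) of Theorem~\ref{thm:moment} calls for a small distance. The next lemma shows that shortening the block by a bounded factor achieves this. Its choice of scale is the variance decrement argument familiar from proofs of the mean ergodic theorem.

\begin{lemma}\label{lem:shorten}
For $\eta>0$ and $\varepsilon_0<2\delta$, there is an integer $R_0=R_0(\eta,\delta,\gamma,\varepsilon_0)$ with the following property. If $P$ and $Q$ are stationary and satisfy \eqref{eq:UD} and \eqref{eq:QB}, respectively, then for all $n\ge R_0m$,
\[
|P_n-Q_n|\le\varepsilon_0\quad\Longrightarrow\quad|P_m-Q_m|\le\eta.
\]
If $P$ also satisfies \eqref{eq:QB}, every $\varepsilon_0<2$ is allowed.
\end{lemma}
\begin{IEEEproof}
Suppose that $|P_m-Q_m|>\eta$, and choose $E\subseteq\A^m$ with $\Delta\triangleq P_m(E)-Q_m(E)>\eta/2$. Put $\mu=Q_m(E)$. Cut the sequence into blocks of length $m$. Let $U_l$ be the fraction of the first $2^l$ blocks which lie in $E$, and let $U_l'$ be the same fraction for the next $2^l$ blocks. Under either source, stationarity gives
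\[
\E(U_l-U_l')^2=4\,(\operatorname{Var}U_l-\operatorname{Var}U_{l+1}),
\]
and $\operatorname{Var}U_0\le\frac14$. Hence, for every $L\ge1$, there is $l<L$ such that $U=U_l$ and $U'=U_l'$ satisfy
\begin{equation}
\E_P(U-U')^2+\E_Q(U-U')^2\le2/L. \label{eq:scale}
\end{equation}
The lower bound in \eqref{eq:QB} implies that $\E_Q(U-U')^2\ge2\gamma\operatorname{Var}_QU$, so $\operatorname{Var}_QU\le1/(\gamma L)$.

Next, $\int P[U>t\ge U']\,\mathrm dt\le\E_P|U-U'|\le\sqrt{2/L}$. Thus there is $t\in[\mu+\frac\Delta4,\mu+\frac\Delta2]$ with $P[U>t\ge U']\le\frac4\Delta\sqrt{2/L}$. Let $s=P[U>t]$. By \eqref{eq:UD},
\[
s=P[U>t,\,U'>t]+P[U>t\ge U']\le\frac{s^2}\delta+\frac4\Delta\sqrt{\frac2L}.
\]
Since $U\le1$, we have $s\ge\E_PU-t\ge\Delta/2$. Dividing by $s$ therefore gives $s\ge\delta-12/(\Delta^2\sqrt L)$. By Chebyshev's inequality, $Q[U>t]\le16/(\gamma L\Delta^2)$. For $n\ge2^Lm$, it follows that
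\[
\tfrac12|P_n-Q_n|\ge\delta-\frac{48}{\eta^2\sqrt L}-\frac{64}{\gamma\eta^2L}.
\]
Choose $L$ so that the RHS exceeds $\varepsilon_0/2$, and set $R_0=2^L$.

If $P$ satisfies \eqref{eq:QB}, then \eqref{eq:scale} also gives $\operatorname{Var}_PU\le1/(\gamma L)$. In this case $s\ge1-4/(\gamma L\Delta^2)$, and the same argument works for every $\varepsilon_0<2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $d=2k$. If $n<d$, every $w\in\A^n$ has $Q(w)\ge(\gamma\Qm)^{d-1}$. Then $|P(w)/Q(w)-1|\le(\gamma\Qm)^{1-d}|P_n-Q_n|$, and \eqref{eq:RH} follows by applying this bound to the power $p-1$ inside the sum. Assume from now on that $n\ge d$.

Let $V$ be the span of all shifts of $P$ and $Q$, so that $\dim V\le d$. Give $g\in V$ the norm
\[
\sup_{w\in\A^*}\frac{|g(w)|}{P(w)+Q(w)}.
\]
By \eqref{eq:UD} and \eqref{eq:QB}, this is finite on $V$, and
\begin{equation}
\beta(u)\le\sup_w\frac{P(uw)+Q(uw)}{P(w)+Q(w)}\le\max\Bigl\{\frac{P(u)}\delta,\frac{Q(u)}\gamma\Bigr\}. \label{eq:beta}
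\end{equation}
Set $B=2b/(\delta\gamma)$, noting that $b\ge1$. Conditions (i) and (ii) of Theorem~\ref{thm:moment} follow from \eqref{eq:beta} for every $m$. Take $\eta$ from \eqref{eq:eta} and $R_0$ from Lemma~\ref{lem:shorten}, enlarged if necessary so that $R_0\ge d$. Let
\[
m=\max\{1,\lfloor n/R_0\rfloor\},\qquad\text{so that}\qquad dm\le n\le2R_0m.
\]

It remains to verify (iii). If $m=1$, the event in (iii) is empty by (i). Otherwise $n\ge R_0m$, and Lemma~\ref{lem:shorten} gives $|P_m-Q_m|\le\eta$. By \eqref{eq:beta}, $\beta(u)>BQ(u)$ forces $P(u)>2Q(u)$. Let $\mathcal U$ be the set of words of length at most $m$ which have the latter property while none of their proper prefixes has it. This set is prefix-free, so by \eqref{eq:tv} the probability in (iii) is at most
\[
\sum_{u\in\mathcal U}Q(u)\le\sum_{u\in\mathcal U}\bigl(P(u)-Q(u)\bigr)\le|P_m-Q_m|\le\eta.
\]
Theorem~\ref{thm:moment}, with $g=P-Q$ and $R=2R_0$, now gives \eqref{eq:RH} because $\|g\|_{dm}\le|P_n-Q_n|$.
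\end{IEEEproof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, if $|P_n-Q_n|\le\varepsilon_0$ then
\[
\tfrac12|P_n-Q_n|^2\le D(P_n\|Q_n)\le D_2(P_n\|Q_n)\le\log\Bigl(1+\frac{C\,|P_n-Q_n|^2}{\Qm^{\,2k-1}}\Bigr),
\]
where $C$ depends only on $k,\delta,\gamma,b,\varepsilon_0$.
\end{corollary}
\begin{IEEEproof}
For $p=2$, the square of the LHS of \eqref{eq:RH} is $\chi^2(P_n,Q_n)$. As in \cite{Sason}, use $D\le D_2=\log(1+\chi^2)$. The lower bound is \eqref{eq:pinsker}.
\end{IEEEproof}

\subsection{Discussion}
\begin{remark}[The threshold is optimal]
Let $Q$ and $Q'$ be distinct memoryless sources with positive letter probabilities. For $\delta\le\frac12$, the mixture $P=(1-\delta)Q+\delta Q'$ is a stationary two-state source whose states have probability at least $\delta$. For every $n$, $|P_n-Q_n|<2\delta$. The block carries at most $\log2$ nats of information about the state, so
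\[
D(P_n\|Q_n)\ge\delta\,n\,D(Q_1'\|Q_1)-\log2\longrightarrow\infty.
\]
Thus Corollary~\ref{cor:main} fails at $\varepsilon_0=2\delta$. Letting $\delta\to0$ shows that \eqref{eq:UD} cannot be omitted.
\end{remark}

\begin{remark}[The exponent $2k-1$ is optimal]\label{rem:exp}
We use moment matching, as is customary for mixtures (see \cite{WY}). Let $n=2k-1$, and let $\mu_\pm$ be the laws of $\pm\cos(2\pi\xi/n)$, with $\xi$ uniform on $\{1,\ldots,n\}$. Each has $k$ atoms. Expanding the cosine in exponentials shows that their moments of order less than $n$ agree, and that their $n$-th moments are $\pm2^{1-n}$.

Let $(\Theta_t)$ be the stationary chain which, at each step, is redrawn from $\mu_+$ with probability $\frac12$ and is otherwise unchanged. For $\theta\in(0,\frac12]$, let $P$ emit the letter 1 with probability $\theta(1+\Theta_t/5)$, and the letter 0 otherwise. Define $Q$ likewise from $\mu_-$. Any two emission probabilities of the same letter are within a factor $\frac32$, so we may take $b=\frac32$. Conditioning on the number $l$ of letters emitted before the first redrawing gives, for every state $z$ and word $v$,
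\[
\tfrac12P(v)\le P(v\,|\,\Theta_0=z)\le\sum_{l\ge0}2^{-l}\bigl(\tfrac32\bigr)^lP(v)=4P(v),
\]
and similarly for $Q$. Both sources therefore satisfy \eqref{eq:UD} and \eqref{eq:QB} with $\delta=\gamma=\frac14$, for all $k$ and $\theta$.

Given the redrawing times, $\E\prod_{t\in I}\Theta_t$ is a product of moments whose orders add up to $|I|$. For $I\subseteq\{1,\ldots,n\}$, it differs between the two sources only if $|I|=n$ and no redrawing occurs inside the block. Hence, for $x\in\{0,1\}^n$,
\[
P(x)-Q(x)=c\prod_{t=1}^n(2x_t-1),\qquad c=8\Bigl(\frac\theta{20}\Bigr)^n,\qquad|P_n-Q_n|=2^nc.
\]
Since $\frac45\theta\le\Qm\le\frac65\theta$, the all-ones word has probability at most $(\frac32\Qm)^n$ under both sources. Use $y\log y-y+1\ge(y-1)^2/(2\max\{y,1\})$, and keep only the contribution of this word. The result is
\[
D(P_n\|Q_n)\ge\frac{|P_n-Q_n|^2}{2\,(6\,\Qm)^{2k-1}}.
\]
Letting $\theta\to0$ shows that the exponent in Corollary~\ref{cor:main} cannot be lowered. Fixing $\theta=\frac1{10}$ and letting $k\to\infty$ shows that the bound on the rank cannot be omitted. In both limits, $|P_n-Q_n|\to0$.
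\end{remark}

\begin{remark}[The lower bound in \eqref{eq:QB} cannot be omitted]
Take two equiprobable states which emit Bernoulli$(\frac13)$ and Bernoulli$(\frac23)$ letters. Under $Q$ the state never changes, and under $P$ it changes with probability $\varepsilon/n$ at each step. Both sources satisfy \eqref{eq:UD} with $\delta=\frac12$, and $|P_n-Q_n|\le2\varepsilon$. Let $E$ be the event that zeros are in the majority in the first half of the block, and ones in the second half. For fixed $\varepsilon>0$ and $n\to\infty$, $Q_n(E)\to0$. On the other hand, $P_n(E)$ stays bounded away from zero, owing to a single change of state in the middle fifth of the block. Hence $D(P_n\|Q_n)\to\infty$.
\end{remark}

\begin{remark}
Stationarity enters only through Lemma~\ref{lem:shorten}, which is not needed if $\varepsilon_0\le\eta$. For such $\varepsilon_0$, Theorem~\ref{thm:main} thus also holds for non-stationary sources of rank at most $k$. The constants produced by the proof are explicit but large, and their best dependence on $k$, $\delta$ and $\gamma$ is left open.
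\end{remark}

\subsection{Example: A Binary Markov Chain Observed Through Noise}
\label{sec:example}
Let $(\Theta_t)$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $\E[\Theta_t\Theta_{t+1}]=\zeta\in[-1,1]$. Let $P$ be the law of its output through a binary symmetric channel with crossover probability $\frac{1-h}2$, where $h\in[0,1]$. Let $Q$ be a fair coin. The assumptions of Theorem~\ref{thm:main} hold with $k=2$, $\delta=\Qm=\frac12$ and $\gamma=b=1$, for all $\zeta$ and $h$.

By Parseval's identity, $\chi^2(P_n,Q_n)=\sum_{I\neq\emptyset}h^{2|I|}\bigl(\E\prod_{t\in I}\Theta_t\bigr)^2$. For $I=\{i_1<i_2<\cdots\}$, the expectation is zero if $|I|$ is odd, and it is $\zeta^{(i_2-i_1)+(i_4-i_3)+\cdots}$ otherwise. Therefore
\[
\Xi\le\chi^2(P_n,Q_n)\le e^{\Xi}-1,\qquad\Xi\triangleq h^4\sum_{1\le i<j\le n}\zeta^{2(j-i)}.
\]
Theorem~\ref{thm:main}, with $p=2$ and $\varepsilon_0=\frac12$, and the bound $|P_n-Q_n|^2\le\chi^2(P_n,Q_n)$ give
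\[
c\,\min\{1,\sqrt\Xi\}\le|P_n-Q_n|\le2\min\{1,\sqrt\Xi\}
\]
for all $n,\zeta,h$, with an absolute constant $c>0$.

For $\zeta=1$ and $h^2=1/n$, the relative entropy $D(P_n\|Q_n)$ is of order~1, whereas $nD(P_L\|Q_L)=O(1/n)$ for every fixed $L$. Consequently, an inequality of the form \eqref{eq:agn} fails on this class, even if its three letters are replaced by any other fixed number.

\section{Extension of Corollary~\ref{cor:main} to R\'enyi Divergences}
\label{sec:renyi}
Let $\varepsilon_n\triangleq|P_n-Q_n|$, and let $\rho_n\triangleq\sum_{w\in\A^n}\sqrt{P(w)Q(w)}$ be the Bhattacharyya coefficient. We use the standard bounds
\begin{equation}
1-\frac{\varepsilon_n}2\le\rho_n\le\sqrt{1-\frac{\varepsilon_n^2}4}, \label{eq:bc}
\end{equation}
together with the monotonicity of $D_\alpha$ in $\alpha$ and its data processing inequality \cite{EH}.

\subsection{Main Result and Proof}
\begin{theorem}\label{thm:renyi}
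Let $P$ and $Q$ be stationary sources of rank at most $k$ on a finite alphabet, where $Q$ satisfies \eqref{eq:QB} and $\Qm>0$.
\begin{enumerate}
\item If $P$ satisfies \eqref{eq:UD}, $\alpha\in(0,\infty)$ and $\varepsilon_n\le\varepsilon_0<2\delta$, then
\begin{equation}
\tfrac12\min\{\alpha,1\}\,\varepsilon_n^2\le D_\alpha(P_n\|Q_n)\le C\,\varepsilon_n^2, \label{eq:r1}
\end{equation}
where $C$ depends only on $\alpha,k,\delta,\gamma,\Qm,\varepsilon_0$.
\item If $P$ satisfies \eqref{eq:QB} and $\alpha\in[\frac12,\infty)$, then for every $n$,
\begin{equation}
\log\frac1{1-\varepsilon_n^2/4}\le D_\alpha(P_n\|Q_n)\le C\log\frac1{1-\varepsilon_n^2/4}, \label{eq:r2}
\end{equation}
where $C$ depends only on $\alpha,k,\gamma,\Qm$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds are known. The one in \eqref{eq:r1} is due to Gilardoni \cite{Gilardoni}. The one in \eqref{eq:r2} follows from \eqref{eq:bc} and $D_{1/2}=-2\log\rho_n$; for $\alpha=1$ it is the Bretagnolle--Huber inequality \cite{BH}. For the upper bounds, we may assume that $\alpha\ge2$.

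By Taylor's formula, there is $c_\alpha$ such that
\[
z^\alpha\le1+\alpha(z-1)+c_\alpha\bigl(|z-1|^2+|z-1|^\alpha\bigr),\quad\forall\,z\ge0.
\]
Substitute $z=P(w)/Q(w)$, and average with respect to $Q_n$. Theorem~\ref{thm:main}, with $b=1/\Qm$ and $p\in\{2,\alpha\}$, gives
\begin{equation}
\Gamma_n\triangleq\sum_{w\in\A^n}P(w)^\alpha Q(w)^{1-\alpha}\le1+C\varepsilon_n^2\quad\text{if }\varepsilon_n\le\varepsilon_0, \label{eq:Gamma}
\end{equation}
which proves \eqref{eq:r1}.

In the setting of the second part, \eqref{eq:Gamma} is available for every $\varepsilon_0<2$. Take $\varepsilon_0=\sqrt{4-\gamma^2}$. If $\varepsilon_n\le\varepsilon_0$, then \eqref{eq:r2} follows from \eqref{eq:Gamma}. Otherwise, let $l\le n$ be the least length with $\varepsilon_l>\varepsilon_0$, and let $r=\lfloor n/l\rfloor\ge1$. By \eqref{eq:QB},
\[
\Gamma_{i+j}\le\gamma^{1-2\alpha}\,\Gamma_i\Gamma_j,\qquad\rho_{i+j}\le\gamma^{-1}\rho_i\rho_j.
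\]
Since $\Gamma_{l-1}$ is bounded by \eqref{eq:Gamma} and $\Gamma_1\le\Qm^{-\alpha}$, also $\Gamma_l$ is bounded by a constant. Hence
\[
(\alpha-1)D_\alpha(P_n\|Q_n)\le\log\Gamma_{(r+1)l}\le C\,r.
\]
On the other hand, \eqref{eq:bc} gives $\rho_l\le\gamma/2$, so $\rho_n\le\rho_{rl}\le2^{-r}$. Using \eqref{eq:bc} again,
\[
1-\varepsilon_n^2/4\le1-(1-2^{-r})^2\le(3/4)^r.
\]
The last two displays yield \eqref{eq:r2}.
\end{IEEEproof}

\subsection{Example: The Order $\alpha=\infty$}
Theorem~\ref{thm:renyi} does not extend to $\alpha=\infty$, even for $k=1$. Let $Q$ be a fair coin, and let $P$ be memoryless Bernoulli$\bigl(\frac12(1+\varepsilon/\sqrt n)\bigr)$ with $\varepsilon\in(0,1)$. Then $\varepsilon_n^2\le\chi^2(P_n,Q_n)\le e^{\varepsilon^2}-1$, whereas $D_\infty(P_n\|Q_n)=n\log(1+\varepsilon/\sqrt n)\to\infty$.

\section{Rare Events, Testing and Computation}
\label{sec:appl}
Let $P$ and $Q$ satisfy the assumptions of Theorem~\ref{thm:main}, and take $\varepsilon_0=\delta$ and $b=1/\Qm$. The constants below depend only on $k,\delta,\gamma,\Qm$, and on $p$ where it appears.

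In general, the total variation distance only gives an additive error bound, which says little about events of small probability. Here, if $\varepsilon_n\le\delta$, H\"older's inequality and \eqref{eq:RH} give
\[
|P_n(E)-Q_n(E)|\le C\,\varepsilon_n\,Q_n(E)^{1-1/p},\quad\forall\,E\subseteq\A^n,\;\;p\in(1,\infty).
\]
For example, an error event or a non-typical set whose probability under $Q$ is at most $e^{-s}$ has probability at most $e^{-s}+C\varepsilon_ne^{-(1-1/p)s}$ under $P$.

Suppose next that $\ell$ independent blocks of length $n$ are observed, with $0<\varepsilon_n\le\delta$. For arbitrary distributions, the number of blocks needed to tell them apart can have any order between $1/\varepsilon_n$ and $1/\varepsilon_n^2$. By \eqref{eq:pinsker}, additivity and Corollary~\ref{cor:main},
\[
|P_n^{\otimes\ell}-Q_n^{\otimes\ell}|\le\sqrt{2\ell\,D(P_n\|Q_n)}\le C\sqrt\ell\,\varepsilon_n.
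\]
For the present sources, the required order is therefore always $1/\varepsilon_n^2$.

Finally, with no restriction on the distance, Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality give
\[
c\,\min\{1,\chi^2(P_n,Q_n)\}\le\varepsilon_n^2\le4\min\{1,\chi^2(P_n,Q_n)\}.
\]
If $P$ is given by \eqref{eq:fs} and $Q$ is memoryless, then
\[
1+\chi^2(P_n,Q_n)=(\pi\otimes\pi)\Bigl(\sum_{a\in\A}\frac{M_a\otimes M_a}{Q(a)}\Bigr)^n\mathbf 1.
\]
The total variation distance, a sum of $|\A|^n$ terms, is then determined up to a constant factor by $O(\log n)$ multiplications of $k^2\times k^2$ matrices.

\section*{Appendix: A Proof of Inequality \eqref{eq:product}}
Denote the first norm by $N'$. By John's theorem, there are Euclidean norms $N_2'$ and $N_2$ with
\[
N_2'\le N'\le\sqrt d\,N_2',\qquad N_2\le N\le\sqrt d\,N_2.
\]
Choose a basis $(f_i)$ which is orthonormal for $N_2'$ and orthogonal for $N_2$, and put $s_i=N_2(f_i)>0$. Write $v=\sum_iv_if_i$ and $L_jf_l=\sum_iL_j(i,l)f_i$. Then
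\begin{equation}
|L_j(i,l)|\le\sqrt d\,B_j,\quad|L_j(i,l)|\le\sqrt d\,K_j\frac{s_l}{s_i},\quad s_i|v_i|\le N(v),\quad N(f_i)\le\sqrt d\,s_i. \label{eq:entries}
\end{equation}
Expanding the product gives
\begin{equation}
N(L_r\cdots L_1v)\le\sqrt d\,N(v)\sum_{i_0,\ldots,i_r}\frac{s_{i_r}}{s_{i_0}}\prod_{j=1}^r|L_j(i_j,i_{j-1})|. \label{eq:paths}
\end{equation}
Fix $i_0,\ldots,i_r$. Let $t_j=\max\{s_{i_0},\ldots,s_{i_j}\}$ and $J=\{j\ge1\colon t_j>t_{j-1}\}$. The $s_i$ take at most $d$ values, so $|J|\le d-1$. For $j\in J$ we have $s_{i_j}=t_j$, and the second bound in \eqref{eq:entries} gives
\[
|L_j(i_j,i_{j-1})|\le\sqrt d\,K_j\,\frac{t_{j-1}}{t_j}.
\]
For $j\notin J$ we have $t_j=t_{j-1}$, and the first bound gives the same inequality with $B_j$ in place of $K_j$. The ratios telescope to $t_0/t_r\le s_{i_0}/s_{i_r}$. Hence the corresponding term of the sum in \eqref{eq:paths} is at most $d^{\,r/2}\prod_{j\in J}K_j\prod_{j\notin J}B_j$. There are at most $d^{\,r+1}$ terms, and $d^{\,3(r+1)/2}\le d^{\,2r+2}$, which proves \eqref{eq:product}.

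\end{document}
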